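# Solvability of the Backward em-algorithm in closed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toyota obtained Arimoto algorithm by approximating the Backward em-algorithm, each step of which requires the solution of a nonlinear equation. We determine all finite channels with positive transition probabilities for which the exact step has a closed form, where radicals, exponentials, logarithms, integrals and the Lambert function are allowed. Apart from the channels of capacity zero, they are the channels with exactly two distinct rows, at total variation distance $1/2$ or $1/3$, whose likelihood ratio takes a single value above $1$ and a single value below $1$. If roots of arbitrary polynomials are also allowed, a formula exists if and only if the rows differ by rational vectors after proportional columns are merged.

## 1 Introduction

Shannon's capacity of a channel $(\Omega_1,r(y|x),\Omega_2)$ is the supremum of the mutual information over the input distributions $q$. We write $W_x:=r(\cdot|x)$ for the rows of the channel and $r_q:=\sum_xq(x)W_x$ for the output distribution. As in [15], the alphabets are finite and **all transition probabilities are positive**.

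Toyota [15] proposed to reach the capacity by running the em-algorithm in reverse. One step of his Backward em-algorithm sends $q$ to the solution $p=B(q)$ of
$$p(x)\propto q(x)\exp D(W_x\|r_p),\tag{1}$$
where $D$ is the Kullback–Leibler divergence. The unknown occurs on both sides. Toyota found the equation hard to solve and replaced $r_p$ by $r_q$, which gives Arimoto algorithm [1]. Is an approximation really needed? The aim of this paper is to find every channel for which $B$ is given by a formula.

The closest earlier work is Hayashi's [7]. It proves that the exact step exists and is unique, and under additional conditions it gives a non-iterative formula for the capacity, related to that of Muroga [11]. Such a formula describes the limit of the algorithm, and it does not tell us whether a single step has a closed form. The papers [10, 12] interpret Arimoto algorithm as a proximal method, and [8] surveys the geometry. Algebraic degrees of entropy-regularized linear programs are studied in [16]. But a large degree does not exclude a solution by radicals, and (1) is usually not algebraic at all. To our knowledge, the solvability of (1) has not been studied.

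We prove two results, neither of which has a genericity assumption. First, if roots of arbitrary polynomials are allowed in addition to the operations listed in the abstract, then $B$ has a formula exactly when the rows differ by rational vectors after proportional columns are merged (Theorem 4.1). Second, without such roots, $B$ has a formula only when it is the identity or reduces to one cubic or quartic equation (Theorem 5.1). In particular, no channel with three distinct rows has one. The binary symmetric channel has one exactly for the crossover probabilities
$$\tfrac14,\quad\tfrac13,\quad\tfrac12,\quad\tfrac23,\quad\tfrac34 .$$

Our tools come from two classical sources. The method of differential forms is due to Ax [2] and Rosenlicht [14]; a result of Rosenlicht was applied to the Lambert function in [3]. The use of monodromy to decide solvability by radicals follows Ritt [13] and Khovanskii [9].

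Section 2 defines closed forms, and Section 3 collects basic properties of $B$. The two theorems are proved in Sections 4 and 5. Section 6 contains remarks, and three auxiliary proofs are deferred to Section 7.

## 2 Closed forms

Let $F_0$ be the field of complex rational functions in finitely many variables $s_x$. Let $\mathcal F$ be an algebraic closure of the field of meromorphic germs at a point. The derivations $\partial_x=s_x\,\partial/\partial s_x$ extend uniquely to $\mathcal F$, with field of constants $\mathbb C$. The symbol $\partial$ stands for any of them. For a subfield $F$, we write $\overline F$ for its algebraic closure and $F^{\rm rad}$ for the union of its finite solvable Galois extensions.

**Definition 2.1.** An element $t\ne0$ is *admissible* over a differential subfield $F$ if there is $(\kappa,\lambda)\in\mathbb C^2\setminus\{0\}$ such that
$$\kappa\,\partial t+\lambda\,\partial t/t\in F\qquad\text{for all }\partial .$$
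A germ has a *closed form* if it lies in a tower $F_0\subset F_1\subset\dots\subset F_m$, where $F_i=F_{i-1}(t_i)$ and $t_i$ is admissible over $F_{i-1}$. It has a *generalized closed form* if each $t_i$ may be either admissible or algebraic. It is *expressible by radicals* if it lies in $F_0^{\rm rad}$.

The pair $(1,0)$ gives integrals and logarithms. The pair $(0,1)$ gives exponentials, powers and radicals. The pair $(1,1)$ gives the solutions of $te^t=a$, that is, the Lambert function. The definition is unaffected by birational changes of the variables. We apply it to a map coordinate by coordinate.

For fields $\mathbb C\subset L\subset\Lambda$, let $\Omega^1_{\Lambda/L}$ be the space of Kähler differentials.

**Theorem 2.2** ([14, Proposition 4]; see also [2]). *Let $c_1,\dots,c_g\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $u_i\in\Lambda^\times$ and $v\in\Lambda$. If $\sum_ic_i\,du_i/u_i+dv=0$ in $\Omega^1_{\Lambda/L}$, then $v$ and all $u_i$ are algebraic over $L$.*

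Suppose that $L$ and $\Lambda$ are differential subfields of $\mathcal F$. Then $\partial$ acts on $\Omega^1_{\Lambda/L}$ by $\partial(f\,dg)=\partial f\,dg+f\,d\partial g$. We call a form *invariant* if every $\partial$ annihilates it. We use two standard facts.

**(I1)** For any $c_i\in\mathbb C$, the form $\sum c_i\,du_i/u_i+dv$ is invariant if $\sum c_i\,\partial u_i/u_i+\partial v\in L$ for all $\partial$. This follows from $\partial(du/u)=d(\partial u/u)$.

**(I2)** An invariant form in the $\Lambda$-span of a set of invariant forms lies in their $\mathbb C$-span. To see this, expand it in a linearly independent subset and apply $\partial$.

The next lemma is classical when the Lambert function is not allowed [9]. We prove the present version in Section 7.1.

**Lemma 2.3.** *A germ that is algebraic over $F_0$ and has a closed form is expressible by radicals.*

## 3 The exact Backward step

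Let $\Omega_1=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal S_1$ be the open probability simplex on $\Omega_1$. Merging two output letters with proportional columns does not change $D(W_x\|r_p)$, so it does not change $B$. We call a channel *reduced* if no two of its columns are proportional.

Put $s_x\propto q(x)e^{-H(W_x)}$, where $H$ is the entropy. Then (1) becomes
$$s_x\propto p(x)\prod_yr_p(y)^{W_x(y)}.\tag{2}$$
As coordinates on $\mathcal S_1$ we use the $s_x$ with $x\neq2$, normalized by $s_2=1$. Any other letter could play the role of $2$.

**Lemma 3.1.** *For each nonzero $s\ge0$, equation (2) has a unique solution $p(s)$ in the closed simplex. It has the same support as $s$, is continuous in $s$, and is real analytic for $s>0$. With $s_2=1$, it extends holomorphically to a polydisc around the point where all the other $s_x$ vanish.*

**Lemma 3.2.** *Assume that the germ of $B$ at some point of $\mathcal S_1$ is expressible by radicals. Then the functions obtained from $p(s)$ by fixing some of the coordinates in this polydisc are expressible by radicals in the remaining ones. In particular, the Backward step of every channel obtained by deleting rows is expressible by radicals.*

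These lemmas are proved in Sections 7.2 and 7.3. In the theorems below, $B$ may be read as its germ at any one point of $\mathcal S_1$.

## 4 Algebraicity of the Backward step

We begin with the more generous notion of a formula. Can transcendental operations help to solve (1) when the exponents in (2) are irrational? The answer is no.

**Theorem 4.1.** *For a reduced channel with positive entries, the following are equivalent.*

1. *$B$ has a generalized closed form.*
2. *$B$ is algebraic.*
3. *$W_x(y)-W_{x'}(y)\in\mathbb Q$ for all $x,x',y$.*

Let $J$ be the disjoint union of $\Omega_1$ and $\Omega_2$. Define the linear forms $\ell_x(p):=p(x)$ and $\ell_y(p):=r_p(y)$, and put $\theta_x:=\log s_x$. Equation (2) reads
$$\theta_x=\log\ell_x+\sum_yW_x(y)\log\ell_y+\Psi(\theta)\tag{3}$$
with a normalizing term $\Psi$. Since the $\ell_y$ are bounded away from $0$, the difference $\Psi(\theta)-\max_x\theta_x$ is bounded.

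For $b\in\mathbb C^n$, define $\hat b\in\mathbb C^J$ by $\hat b_x:=b_x$ and $\hat b_y:=\sum_xb_xW_x(y)$. Let $V:=\{b\in\mathbb C^n\mid\sum_xb_x=0\}$. For $b\in V$ we have $\sum_j\hat b_j=0$ and
$$\sum_j\hat b_j\log\ell_j=\langle b,\theta\rangle.\tag{4}$$

**Lemma 4.2.** *Assume that the channel is reduced. Let $c\in\mathbb R^n$ be nonconstant, and let $m\in\mathbb R^J$ satisfy $\sum_jm_j=0$. If $\sum_jm_j\log\ell_j$ is invariant under the translations $\theta\mapsto\theta+\tau c$, then $m=\hat b$ for some $b\in V$.*

*Proof.* Put $b:=(m_x)_{x\in\Omega_1}$ and $\mu:=\sum_xb_x$. By (3),
$$\sum_jm_j\log\ell_j=\langle b,\theta\rangle-\mu\Psi(\theta)+G(p),\qquad G:=\sum_y(m_y-\hat b_y)\log\ell_y .$$
The function $G$ is continuous on the closed simplex. Comparing the linear growth as $\tau\to\pm\infty$, we get
$$\langle b,c\rangle=\mu\max_xc_x=\mu\min_xc_x .$$
Hence $\mu=\langle b,c\rangle=0$, and $G(p)$ is itself invariant.

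Let $\tau\to+\infty$. By the continuity in Lemma 3.1, $G(p)$ depends only on those $\theta_x$ for which $c_x$ is maximal. Letting $\tau\to-\infty$, we see that it also depends only on those for which $c_x$ is minimal. These two sets are disjoint, so $G$ is constant on the simplex.

The coefficients of $G$ sum to $-2\mu=0$, so $G$ is constant on the positive orthant. Thus $\sum_y(m_y-\hat b_y)\,d\ell_y/\ell_y=0$ on $\mathbb C^n$. The hyperplanes $\ell_y=0$ are distinct, and taking residues gives $m=\hat b$. $\square$

*Proof of Theorem 4.1.* Let $K:=\mathbb C(p(1),\dots,p(n))\subset\mathcal F$. Its transcendence degree is $n-1$. If statement 3 holds, then a power of each $s_x$ lies in $K$ by (4), and statement 2 follows. Clearly 2 implies 1.

Assume that 1 holds and 3 fails. Then $V_0:=\{b\in V\mid\hat b\in\mathbb Q^J\}$ is a subspace of $\mathbb Q^n$ of dimension less than $n-1$. Let $L_0$ be the algebraic closure of the field generated over $\mathbb C$ by the functions $e^{\langle b,\theta\rangle}$ with $b\in V_0$. It is a differential field, and $K\not\subset L_0$.

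There is a nonconstant real vector $c$ orthogonal to $V_0$, and differentiation in the direction $c$ annihilates $L_0$. Write $\ell^m:=\prod_j\ell_j^{m_j}$. Analyticity and Lemma 4.2 give
$$m\in\mathbb Q^J,\quad\sum_jm_j=0,\quad\ell^m\in L_0\quad\Longrightarrow\quad m=\hat b\ \text{ for some }b\in V_0.\tag{5}$$

For $b\in V$, put $\omega_b:=\sum_j\hat b_j\,d\ell_j/\ell_j$. By (4), the pairing of $\omega_b$ with $\partial_x$ is $b_x$. Hence these forms span $\Omega^1_{K/\mathbb C}$, and $K$ is a differential field.

Adjoin to $L_0$ first the $s_x$ and then the generators of a tower for $B$, taking the algebraic closure each time. After omitting trivial steps, we get fields $L_{i+1}=\overline{L_i(t)}$, each with some $t$ that is admissible and transcendental over $L_i$. The last field contains $K$.

Take the first $i$ for which $\operatorname{trdeg}(KL_{i+1}/L_{i+1})<\operatorname{trdeg}(KL_0/L_0)$. The corresponding $t$ lies in $\Lambda:=\overline{KL_i}$. Moreover, every transcendence basis of $KL_0/L_0$ stays independent over $L_i$, so
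$$K\cap L_i\subset L_0.\tag{6}$$
The $\omega_b$ span $\Omega^1_{\Lambda/L_i}$, and they are invariant by (I1). By (I1) and (I2), there is $b\in V$ with
$$\omega_b=\kappa\,dt+\lambda\,dt/t\neq0 .$$

Expand $\lambda$ and the $\hat b_j$ in a basis of their $\mathbb Q$-span. Theorem 2.2 shows that $\kappa t\in L_i$, so $\kappa=0$. We may then take $\lambda=1$. Write $\hat b=\sum_{h=1}^gc_hm^{(h)}$, where $m^{(h)}\in\mathbb Q^J$ and $c_1=1,c_2,\dots,c_g$ are linearly independent over $\mathbb Q$. The entries of each $m^{(h)}$ sum to zero, and
$$d\log\bigl(\ell^{m^{(1)}}/t\bigr)+\sum_{h\ge2}c_h\,d\log\ell^{m^{(h)}}=0 .$$
By Theorem 2.2, $\ell^{m^{(h)}}\in L_i$ for $h\ge2$. A power of this element lies in $K$, so (6) and (5) give $m^{(h)}=\widehat{b^{(h)}}$ with $b^{(h)}\in V_0$.

Now $b^{(1)}:=b-\sum_{h\ge2}c_hb^{(h)}$ satisfies $\widehat{b^{(1)}}=m^{(1)}$, so it also lies in $V_0$. Therefore $b$ lies in the complex span of $V_0$. But then $\omega_b=0$ in $\Omega^1_{\Lambda/L_i}$ by (4), a contradiction. $\square$

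## 5 Solvability of the Backward step

It remains to decide which of the algebraic steps are expressible by radicals. For two rows, put
$$P_{ij}:=\{y\mid W_i(y)>W_j(y)\},\qquad\delta_{ij}:=W_i(P_{ij})-W_j(P_{ij}).$$
Thus $\delta_{ij}$ is their total variation distance. We call a pair of distinct rows *exceptional* if $\delta_{ij}\in\{1/2,1/3\}$ and $W_i/W_j$ is constant on each of $P_{ij}$ and $P_{ji}$. Merging proportional columns does not affect this property.

**Theorem 5.1.** *For a channel with positive entries, the following are equivalent.*

1. *$B$ has a closed form.*
2. *$B$ is expressible by radicals.*
3. *Either all rows are equal, or there are exactly two distinct rows and they form an exceptional pair.*

We treat two rows first, and then show that a third row always destroys solvability.

### 5.1 Two rows

Consider a reduced channel with $n=2$ and $W_1\ne W_2$, for which the numbers $d_y:=W_1(y)-W_2(y)$ are rational. Let $\nu$ be their least common denominator. Put $k:=\nu\delta_{12}$ and $N:=\nu+k$. Positivity gives $1\le k<\nu$.

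With $u:=p(1)$ and $\rho_y(u):=W_2(y)+d_yu$, equation (2) becomes
$$s_1^\nu=R(u):=\Bigl(\frac u{1-u}\Bigr)^{\nu}\prod_y\rho_y(u)^{\nu d_y}=C\prod_{i=1}^N\frac{u-\alpha_i}{\beta_i-u}.\tag{7}$$
Here $C>0$, and the zeros and poles are ordered as follows:
$$\alpha_N\le\dots\le\alpha_{\nu+1}<\alpha_\nu=\dots=\alpha_1=0,\qquad1=\beta_1=\dots=\beta_\nu<\beta_{\nu+1}\le\dots\le\beta_N .$$
For $\nu\le h\le N-1$, we call the possibly empty intervals $(\alpha_{h+1},\alpha_h)$ and $(\beta_h,\beta_{h+1})$ the *gaps of height $h$*. We call a critical point of $R$ *free* if it is neither a zero nor a pole.

**Lemma 5.2.** *Each nonempty gap contains exactly one free critical point, which is simple, and there are no others on the Riemann sphere. Distinct free critical points with the same value have different heights of the same parity.*

*Proof.* Let $z$ and $z'$ be the numbers of distinct zeros and poles. Of the $2N-2$ critical points, counted with multiplicity, $z+z'-2$ are free. This is also the number of nonempty gaps, and each of these contains one by Rolle's theorem applied to $R$ or $1/R$.

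On a gap of height $h$, the sign of $R$ is $(-1)^h$. Let $a$ lie in the left gap of height $h$ and $b$ in the right one. For $i\le h$ we have $a<\alpha_i<\beta_i<b$, and for $i>h$ we have $\alpha_i<a<b<\beta_i$. In both cases
$$\Bigl|\frac{a-\alpha_i}{\beta_i-a}\Bigr|<\Bigl|\frac{b-\alpha_i}{\beta_i-b}\Bigr| .$$
Hence $|R(a)|<|R(b)|$. $\square$

**Lemma 5.3.** *The monodromy group of $R$ is primitive.*

*Proof.* Otherwise, by Lüroth's theorem, $R=R_1\circ R_2$ with degrees $N_1,N_2\ge2$. Normalize $R_2(0)=0$, $R_2(1)=\infty$ and $R_2(1/2)=1$. The zeros of $R_2$ are among the $\alpha_i$ and its poles are among the $\beta_i$, so $R_2$ is real. Its multiplicities at $0$ and $1$ are at least $\nu/N_1>N_2/2\ge1$. Thus both points are critical.

Suppose that $R_1$ has a zero $c\ne0$. All $N_2$ solutions of $R_2=c$ are then negative. Rolle's theorem gives $N_2-1$ critical points of $R_2$ in $(-\infty,0)$, counted with multiplicity. Applied to $1/R_2$, it gives $N_2-1$ more in $[1,\infty)$. Together with $0$, these exceed the total number $2N_2-2$.

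So $0$ is the only zero of $R_1$, and by symmetry $\infty$ is its only pole. Hence $R$ is a constant times $R_2^{N_1}$. Since the channel is reduced, the nonconstant $\rho_y$ have distinct roots. Therefore $N_1$ divides $\nu$ and every $\nu d_y$, contrary to the minimality of $\nu$. $\square$

**Lemma 5.4.** *The monodromy group of $R$ is solvable if and only if the pair $W_1,W_2$ is exceptional. In that case $N=\nu+1\in\{3,4\}$, and the group is the symmetric group $S_N$.*

*Proof.* The pair is exceptional exactly when $k=1$ and $\nu\in\{2,3\}$, that is, when $N\le4$. The group is then primitive and contains a transposition by Lemma 5.2, so it is $S_N$.

Conversely, a solvable primitive group acts by affine maps on a vector space over some prime field $\mathbb F_\ell$ [6, Chapter 4]. Thus $N$ is a power of $\ell$, and a nonidentity element fixes at most $N/\ell$ points.

Consider a value taken at exactly $j\ge1$ free critical points. Its local monodromy moves $2j$ points. There are $k$ consecutive heights, so Lemma 5.2 gives
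$$N(1-1/\ell)\le2j\le k+1\le(N+1)/2 .$$
If $\ell\ge3$, then $N\le3$.

Suppose that $\ell=2$ and $N\ge8$. Then $2j=k+1=N/2$, so $k\ge3$, and both $k$ and $\nu$ are odd. There are $(k+1)/2$ odd heights and fewer even ones. Hence no free critical point has even height, and each free critical value occurs at every odd height.

The two critical points of height $\nu$ have different values, so both gaps of height $\nu+2$ are nonempty. The gaps of height $\nu+1$ are empty. Thus $\alpha_{\nu+1}$ is a zero of multiplicity exactly $2$. The local monodromy $\sigma$ at the value $0$ therefore has both a $\nu$-cycle and a $2$-cycle. Then $\sigma^\nu\ne1$ fixes at least $\nu>N/2$ points, which is impossible. Hence $N\le4$. $\square$

### 5.2 Three rows

Two rows do not settle the problem. For example, every pair of rows of the ternary symmetric channel with entries $2/3,1/6,1/6$ is exceptional. To go further, we give a third letter a small probability. This separates branch points that coincided before, and so produces new transpositions.

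**Lemma 5.5.** *Assume that $n\ge3$, that $B$ is expressible by radicals, and that $W_1\ne W_2$. Put $P:=P_{12}$ and $Q:=P_{21}$. Then $(W_3(P),W_3(Q))$ equals either $(W_1(P),W_1(Q))$ or $(W_2(P),W_2(Q))$.*

*Proof.* We may take the channel to be reduced. By Theorem 4.1, the numbers $e_y:=W_3(y)-W_2(y)$ are rational. Write $e(P):=\sum_{y\in P}e_y$, and likewise $e(Q)$. By Lemma 3.2, Theorem 4.1 and Lemma 5.4, every pair of distinct rows is exceptional. For the first two rows we have $\nu=1/\delta_{12}$, $N=\nu+1$ and
$$R(u)=C\,\frac{u^\nu(u-\alpha)}{(1-u)^\nu(\beta-u)},\qquad\alpha<0,\quad\beta>1 .$$
The two free critical values are distinct and have sign $(-1)^\nu$. The value $R(\infty)$ has the opposite sign, so it is a regular value.

*Step 1: the perturbed covering.* Put $s_3=\varepsilon$, and put $s_x=0$ for $x>3$. Write $T:=s_1^\nu$ and $(p(1):p(2):p(3))=(u:1-u:w)$. Equation (2) becomes
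$$T=R(u)\prod_y\Bigl(1+\frac{wW_3(y)}{\rho_y(u)}\Bigr)^{\nu d_y},\qquad\varepsilon g(u)=w\prod_y\Bigl(1+\frac{wW_3(y)}{\rho_y(u)}\Bigr)^{e_y},\tag{8}$$
where
$$g(u):=(1-u)\prod_y\rho_y(u)^{-e_y}=C'(1-u)(u-\alpha)^{-e(P)}(\beta-u)^{-e(Q)} .$$

Let $Y$ be the connected Riemann surface of $g$ over $\mathbb C\setminus\{\alpha,0,1,\beta\}$. Its points are the pairs $(u,\gamma)$ with $\gamma$ a value of $g(u)$. It is an unramified covering, whose deck group is the group $\mu_m$ of $m$-th roots of unity for some $m$. The map $R_0(u,\gamma):=R(u)$ has degree $mN$.

Fix a small regular value $T_0>0$ of $R$, different from $R(\infty)$, with $T_0^{1/\nu}$ in the range of the polydisc of Lemma 3.1. Remove from the $T$-sphere three small open discs around $0$, $\infty$ and $R(\infty)$. Choose them so that the remaining compact region $X$ contains $T_0$ and the free critical values in its interior. Then $R_0^{-1}(X)$ is compact in $Y$.

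On a relatively compact neighborhood of this set, solve the second equation of (8) by the implicit function theorem, with $\gamma$ in place of $g(u)$ and with principal powers. For small $\varepsilon$ this gives $w=\varepsilon\gamma+O(\varepsilon^2)$. The first equation becomes $T=R_\varepsilon(u,\gamma)$, where $R_\varepsilon$ is holomorphic also in $\varepsilon$ and
$$R_\varepsilon=R(u)\bigl(1+\nu\varepsilon\gamma\varphi(u)+O(\varepsilon^2)\bigr),\qquad\varphi(u):=\frac{W_3(P)}{u-\alpha}+\frac{W_3(Q)}{u-\beta}.\tag{9}$$
For small $\varepsilon>0$, the map $R_\varepsilon$ is a branched covering of degree $mN$ over $X$. Its critical points are simple and close to those of $R_0$.

Identify the fibers of $R_\varepsilon$ and $R_0$ over $T_0$, and call this set $\Sigma$. Let $H_\varepsilon$ and $H_0$ be the two monodromy groups on $\Sigma$. A small perturbation does not change the monodromy along finitely many fixed loops avoiding the critical values. Hence $H_0\subset H_\varepsilon$, and both groups are transitive.

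One sheet of $R_\varepsilon$ gives the true solution $(u,w)$ of (2), by local uniqueness. Distinct sheets give distinct analytic continuations of it, since $(u,w)$ determines $\gamma$. By Lemma 3.2, $u$ and $w$ are expressible by radicals in $s_1$, hence in $T$. Therefore $H_\varepsilon$ is solvable.

*Step 2: transpositions.* The function $\varphi$ has only one finite zero, so $\varphi(c)\ne0$ at one of the two free critical points $c$ of $R$. The monodromy of $R_0$ around $R(c)$ is a product of $m$ disjoint transpositions, one for each point $(c,\gamma)$. By (9), the corresponding critical values of $R_\varepsilon$ are
$$R(c)\bigl(1+\nu\varepsilon\gamma\varphi(c)+O(\varepsilon^2)\bigr).$$
They are pairwise distinct for small $\varepsilon>0$. Thus each of the $m$ transpositions belongs separately to $H_\varepsilon$.

Form a graph on $\Sigma$ whose edges are these $m$ pairs and all their images under $H_0$. Every edge is a transposition in $H_\varepsilon$, so $H_\varepsilon$ contains the symmetric group of each connected component. By solvability, each component has at most four vertices.

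The graph is invariant under $H_0$. It is also invariant under $\mu_m$, which commutes with $H_0$ and permutes the $m$ pairs. Since $H_0$ acts on $R^{-1}(T_0)$ as $S_N$, it follows that every vertex has a neighbor over each of the other points of $R^{-1}(T_0)$.

Suppose that a component has two vertices over one point. It is then stable under a nontrivial element of $\mu_m$, so it has at least $2N\ge6$ vertices. This is impossible. Hence every component maps bijectively onto $R^{-1}(T_0)$, and we obtain the following property.

$(*)$ *If an element of $H_0$ acts trivially on $R^{-1}(T_0)$ and fixes one vertex, then it is the identity.*

Indeed, such an element fixes the component of that vertex pointwise, and it commutes with $\mu_m$.

*Step 3: two loops.* A small loop around $R(\infty)$ acts trivially on the fiber of $R$. It fixes the sheets near the finite preimages of $R(\infty)$. By $(*)$, it also fixes the sheets near $u=\infty$, which means that $e(P)+e(Q)\in\mathbb Z$. This number lies in $(-1,1)$ by positivity, so
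$$e(P)+e(Q)=0.\tag{10}$$

The $\nu$-th power of a small loop around $T=0$ also acts trivially on the fiber of $R$. It fixes the sheets near $u=0$, where $g$ is regular. Its lift near $\alpha$ winds $\nu$ times around $\alpha$, so $(*)$ gives $\nu e(P)\in\mathbb Z$.

Thus $W_3(P)-W_2(P)$ and $W_1(P)-W_3(P)$ are integer multiples of $\delta_{12}$ with sum $\delta_{12}$. Each is at most a total variation distance between two rows, hence at most $1/2<2\delta_{12}$. So one of them is zero, and (10) completes the proof. $\square$

*Proof of Theorem 5.1.* Statements 1 and 2 are equivalent by Theorem 4.1 and Lemma 2.3.

Assume 3. By (1), letters with equal rows keep the ratio of their probabilities. If all rows are equal, $B$ is therefore the identity. Otherwise, the total probabilities of the two classes of letters satisfy the equation for two rows. This is (7) with $N\le4$, so 2 holds.

Assume 2. Every pair of distinct rows is exceptional, by Lemma 3.2, Theorem 4.1 and Lemma 5.4. Suppose that $W_1,W_2,W_3$ are distinct. Number them so that $\delta:=\delta_{12}$ is the largest of their three distances, and put $P:=P_{12}$ and $Q:=P_{21}$. By Lemma 5.5, after interchanging the first two rows if necessary,
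$$W_3(P)=W_1(P),\qquad W_3(Q)=W_1(Q).$$
Then $W_3(P)-W_2(P)=\delta\ge\delta_{32}$. Hence $\delta_{32}=\delta$ and $P_{32}\subset P$. Likewise $P_{23}\subset Q$.

Apply Lemma 5.5 to the pair $W_3,W_2$, with $W_1$ as the third row. Since $W_1(P_{32})>W_2(P_{32})$, we obtain
$$W_1(P_{32})-W_2(P_{32})=\delta=W_2(P_{23})-W_1(P_{23}).$$
This forces $P_{32}=P$ and $P_{23}=Q$. On each of $P$ and $Q$, the rows $W_1$ and $W_3$ are now multiples of $W_2$ with the same mass. Elsewhere both equal $W_2$. Thus $W_1=W_3$, a contradiction. $\square$

### 5.3 Consequences

For the binary symmetric channel with crossover probability $\eta\in(0,1)$, we have $\delta_{12}=|1-2\eta|$. This gives the five values listed in Section 1. Put $z:=p(1)/p(2)$ and $z_0:=q(1)/q(2)$. The exact steps for $\eta=1/4$ and $\eta=1/3$ are the positive roots of
$$z^2(3z+1)=z_0^2(z+3)\qquad\text{and}\qquad z^3(2z+1)=z_0^3(z+2),$$
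respectively.

Could a formula appear after several steps, or at most individual rational starting points? The next corollary excludes both.

**Corollary 5.6.** *Consider a channel with positive entries that does not satisfy statement 3 of Theorem 5.1.*

1. *No iterate $B^j$ with $j\ge1$ has a closed form.*
2. *Assume that the entries are rational. For all rational $q\in\mathcal S_1$ outside a thin set in the sense of [17], some coordinate of $B(q)$ is an algebraic number that is not expressible by radicals over $\mathbb Q$.*

*Proof.* By (1), the map $B^{-1}$ is built from rational operations, exponentials and logarithms. A closed form for $B^j$ would therefore give one for $B=(B^{-1})^{j-1}\circ B^j$.

If the entries are rational, a power of each ratio $q(x)/q(2)$ lies in $\mathbb Q(p)$. Hence $p$ is algebraic over $\mathbb Q(q)$. By Theorem 5.1, the minimal polynomial of some coordinate has a nonsolvable Galois group. By Hilbert's irreducibility theorem [17, Chapter 3], its specializations outside a thin set are irreducible with the same group. $\square$

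The limit of the algorithm can be much simpler than its steps. Let $W$ be a positive invertible matrix with rational entries whose optimal input $q^*$ has full support. The divergences $D(W_x\|r_{q^*})$ all equal the capacity. These equations are linear in $\log r_{q^*}$, and solving them, as in [7, 11], expresses $q^*$ by radicals. Yet, if $n\ge3$, Corollary 5.6 applies to the very first step toward $q^*$.

## 6 Concluding Remarks

We have classified the channels with positive entries whose exact Backward step has a closed form. Outside the short list of Theorem 5.1, the approximation made in [15] cannot be replaced by a formula in the sense of Definition 2.1. This is not a lower bound on numerical cost, since the step is the solution of a strictly concave maximization problem.

Positivity is needed in both theorems. For the binary erasure channel with erasure probability $\eta$, equation (1) reads $z^{2-\eta}=z_0$. This has a closed form for every $\eta$, and its solution is not algebraic when $\eta$ is irrational. The classification for channels with zero entries remains open. So does the corresponding question for the classical-quantum channels treated in [7].

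## 7 Appendices

### 7.1 Proof of Lemma 2.3

Let $F_0\subset\dots\subset F_m$ be a tower of admissible extensions. We prove the following by induction on $i$.

$(A_i)$ *If $u\in\overline{F_i}^{\,\times}$ and $v\in\overline{F_i}$ satisfy $\partial u/u+\partial v\in F_i^{\rm rad}$ for all $\partial$, then $u,v\in F_i^{\rm rad}$.*

It suffices to treat the homogeneous case $\partial u/u+\partial v=0$. Indeed, for $\sigma\in\operatorname{Gal}(\overline{F_i}/F_i^{\rm rad})$, the pair $(\sigma u/u,\ \sigma v-v)$ satisfies the homogeneous equation, so it then lies in $F_i^{\rm rad}$. As a function of $\sigma$, it is therefore a continuous homomorphism onto a finite abelian group. It is trivial, because $F_i^{\rm rad}$ has no proper abelian extension.

For $i=0$, the homogeneous equation says that $du/u+dv=0$ in $\Omega^1_{\overline{F_0}/\mathbb C}$. So $u$ and $v$ are constants by Theorem 2.2.

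Let $i\ge1$ and $t:=t_i$. Suppose first that $t$ is algebraic over $F_{i-1}$. Apply $(A_{i-1})$ to $(t,\kappa t/\lambda)$ if $\lambda\ne0$, and to $(1,t)$ if $\lambda=0$. We get $t\in F_{i-1}^{\rm rad}$, and $(A_i)$ follows.

Suppose next that $t$ is transcendental over $F_{i-1}$. Then $\Omega^1_{\overline{F_i}/F_{i-1}}$ has dimension one. By (I1) and (I2),
$$du/u+dv=c\,(\kappa\,dt+\lambda\,dt/t)\qquad\text{for some }c\in\mathbb C .$$
Theorem 2.2 shows that $c\lambda\in\mathbb Q$, and then that $u':=ut^{-c\lambda}$ and $v':=v-c\kappa t$ are algebraic over $F_{i-1}$. Moreover, $\partial u'/u'+\partial v'\in F_{i-1}$. Hence $u',v'\in F_{i-1}^{\rm rad}$, and $u,v\in F_i^{\rm rad}$. This completes the induction.

In particular, each $t_i$ is either transcendental over $F_{i-1}$ or lies in $F_{i-1}^{\rm rad}$. Let $f\in F_m$ be algebraic over $F_0$. Put $S:=F_0^{\rm rad}$, and let $S'$ be the Galois closure of $S(f)/S$. The group $\operatorname{Gal}(S'/S)$ has no nontrivial solvable quotient. It is therefore unchanged by both kinds of base extension $SF_{i-1}\subset SF_i$. Thus $f\in S'\cap SF_m=S$. $\square$

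### 7.2 Proof of Lemma 3.1

Existence and uniqueness in the open simplex are known from [7]. We include an argument that also covers the boundary.

On the face given by the support of $s$, consider the strictly concave function
$$\sum_xp(x)\log s_x+H(p)+H(r_p).$$
Its maximum lies in the relative interior, because $H(p)$ has infinite slope at the boundary and the other terms have bounded derivatives. Its Lagrange condition is (2). Hence the right-hand side of (2), normalized, is a continuous bijection of the closed simplex, and so is a homeomorphism. The Hessian is negative definite, which gives analyticity for $s>0$.

Near the vertex $p(2)=1$, the ratio $s_x/s_2$ equals $p(x)/p(2)$ times a nonvanishing holomorphic function. The inverse function theorem gives the last assertion. $\square$

### 7.3 Proof of Lemma 3.2

By analyticity, the minimal polynomials of the $p(x)$ over $F_0$ also annihilate the holomorphic functions on the polydisc. So these functions lie in a finite solvable Galois extension $F'/F_0$.

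The order of vanishing along a hyperplane $s_x=\varepsilon$ is a valuation of $F_0(p)$. Extend it to $F'$. The residue field of $F_0$ is the field of rational functions in the remaining variables. The residue field of $F'$ is Galois over it, and its Galois group is a quotient of the decomposition group [4, Chapter II, §9]. This group is therefore solvable. The residue field of $F'$ contains the restrictions of the $p(x)$, so they are expressible by radicals.

We repeat this for each fixed coordinate. Finally, setting $s_x=0$ in (2) deletes the row $W_x$. $\square$
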